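# A Growth Law for Weak-to-Strong Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A student that interpolates finitely many predictions of a teacher can be more accurate than that teacher. Zeinalpour and Najafi mapped this effect for minimum-$\ell_2$-norm regression under two families of covariances, and left other spectra and nonlinear students open. We identify the general law. Let $\rho_m$ be the norm of the student trained on $m$ pseudo-labels, and let $\kappa=d\log\rho_m/d\log m$. If the norm of the target is negligible, then asymptotically
$$\text{gain}=\Big(\frac1\kappa-1\Big)\times\text{misfit},$$
where the misfit is the mean squared disagreement between student and teacher. So a student that has not copied its teacher beats it exactly when its norm grows sublinearly in $m$. We prove this for every norm, covariance and linear teacher under Gaussian inputs. We also prove it for high-dimensional kernel and ReLU random-feature students with arbitrary nonlinear teachers. We then show that improvement is unavoidable. For every norm and covariance that satisfy a gradedness condition, the minimum-norm interpolator of noisy labels from a simple target is beaten, by a constant factor, by a student trained with the same rule.

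## 1 Introduction

Weak-to-strong generalization (W2SG) is the observation that a model trained on the labels of an imperfect supervisor can become more accurate than the supervisor (Burns et al., 2023). Most explanations give the student an advantage, such as better features, a ridge penalty or early stopping.

Zeinalpour and Najafi (2026) showed that no advantage is needed. Their teacher and student are both minimum-$\ell_2$-norm interpolators, and the finite number $m$ of pseudo-labels acts as a bottleneck. For covariance eigenvalues $i^{-\alpha}$ they obtain a phase diagram that changes character at $\alpha=2$. They conjecture similar behavior for other graded spectra, and they suggest that the mechanism extends to nonlinear students.

This leaves two questions. *What property of a learning problem decides whether the bottleneck helps? And is there always a sample size at which it does?* Resolvent formulas do not reach the general case, because most learning rules have no resolvent.

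The answer to the first question is the growth of the student's norm. One more pseudo-label raises the norm by an amount proportional to the squared distance between student and teacher. The average norm per pseudo-label is proportional, with the same constant, to that squared distance plus the gain. The student therefore improves exactly when the marginal cost of a pseudo-label is below the average cost. In the power-law model with few pseudo-labels, the norm grows like $m^{\alpha/2}$. This is why the critical exponent is $2$.

The answer to the second question is yes, for every norm, once the geometry is graded. The student's norm never exceeds the teacher's, so its growth must eventually stop. The difficulty is that it might stop abruptly, with the student jumping from a worse predictor to an exact copy of the teacher. We prove that this cannot happen when the teacher was itself fitted to noisy labels.

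**Contributions.**

- **A growth law for every norm.** A dimension-free, finite-sample inequality compares two students of the same teacher (Theorem 4.1). Its limit is the law above (Theorem 4.3).
- **W2SG under the same rule, for every norm.** In every graded geometry, some $m$ of the order of the labeled sample size reduces the teacher's risk by a constant factor (Theorem 4.6).
- **The phase boundary for few pseudo-labels.** For $\ell_q$ interpolation the critical spectral exponent is $3-2/q$. For $q=1$ the improvement is by an unbounded factor under isotropic inputs (Theorem 4.7, Corollary 4.8).
- **Nonlinear students.** The same law holds for neural tangent kernels of any depth and for finite-width ReLU random features, whatever the teacher (Theorem 5.2, Proposition 5.3).

## 2 Related Work

**Gain and misfit.** Charikar et al. (2024) prove that the gain is at least the misfit when the student is the population projection of the teacher onto a convex class containing the target. If the class also contains the teacher, that projection is the teacher itself. Their finite-sample bound has a complexity term that does not vanish for a class able to interpolate. Our law covers this interpolating regime. There the ratio of gain to misfit can have either sign, and it equals one when $\kappa=1/2$.

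**Solvable two-stage models.** Ildiz et al. (2025) analyze two ridgeless stages, and M. Wu et al. (2026) analyze repeated self-training. D. Wu et al. (2026) treat random-feature ridge regression. Medvedev et al. (2025) and Oliveira and Paquette (2026) obtain large gains from early stopping. Dang et al. (2026) obtain strict improvement for ridge students that also reuse the true labels. In all of these models the student is a linear function of its labels. That fails for general minimum-norm interpolators.

**Minimum-norm interpolation.** Case I uses the comparison theorem of Gordon (1988) and its converse for convex sets (Amelunxen et al., 2014; Thrampoulidis et al., 2015). Its use for interpolators under general norms is due to Koehler et al. (2021). Lemma A.2 is a local-width calculation of the kind made by Zhou et al. (2021).

Single-stage risks beyond $\ell_2$ are studied by Wang et al. (2022), Kur and Pathak (2026) and Adamczak et al. (2026). The last paper singles out the decay $\alpha=2-2/q$ for benign overfitting. The noise factor $\alpha-1$ for $\ell_2$ appears in Mallinar et al. (2022).

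Case II uses classical leave-one-out identities. Liang and Recht (2023) used one of them to relate norm growth to online errors. Concentration of measure as a model for the inputs follows Bubeck and Sellke (2021).

**What is added here.** To our knowledge, the growth law, the improvement theorem for arbitrary norms and the exponent $3-2/q$ are new. The law was suggested by a step in the appendix of Zeinalpour and Najafi (2026). They show that the sign of their gain is governed by the monotonicity of an auxiliary quotient $B_t/F^2$. At the level of their deterministic equivalents, this quotient is a constant multiple of $(\rho_m/m)^2$.

## 3 Preliminaries

**Notation.** Unmarked norms and inner products of predictors are those of $L^2(P_x)$. The abbreviation "whp" means with probability tending to one. Limits of random quantities are in probability.

**Two-stage learning.** The target is $f^\star$ and the teacher is $f_T$. The student receives $m$ independent inputs, which are also independent of the teacher, together with the teacher's labels. It returns an interpolator $\hat f_m$ of minimum norm. Ties may be broken in any measurable way.

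**Gain and misfit.** Put
$$\mathcal R_T=\|f_T-f^\star\|^2,\qquad \mathcal R_S=\|\hat f_m-f^\star\|^2,$$
$$\mathsf G_m=\mathcal R_T-\mathcal R_S,\qquad \mathsf M_m=\|\hat f_m-f_T\|^2 .$$
W2SG means $\mathsf G_m>0$. Expanding the square gives
$$\mathsf G_m+\mathsf M_m=2\langle f_T-\hat f_m,\ f_T-f^\star\rangle,\qquad |\mathsf G_m+\mathsf M_m|\le2\sqrt{\mathsf M_m\mathcal R_T}.\tag{1}$$

## 4 Case I: Interpolation with an Arbitrary Norm

### 4.1 Model and Training Procedure

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma\succ0$. We identify $\beta$ with the predictor $x\mapsto x^\top\beta$, so that $\|\beta\|^2=\beta^\top\Sigma\beta$. Let $R$ be any norm on a subspace $V$, and set $R=\infty$ outside $V$. The target is $\beta^\star\in V$, and the teacher is any $b\in\mathbb R^p$. With Stage-II design $X\in\mathbb R^{m\times p}$ and $m\le\dim V$, the student is
$$\hat\beta_m\in\arg\min\{R(\beta):X\beta=Xb\},\qquad \rho_m=R(\hat\beta_m).$$

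This includes ridgeless regression, basis pursuit and nuclear-norm minimization. Such rules arise as limits of mirror descent (Gunasekar et al., 2018) and of diagonal linear networks with vanishing initialization (Woodworth et al., 2020).

### 4.2 Comparing Two Students

**Theorem 4.1 (Two-sample inequality).** *Let $k,m\le\dim V$ and $\delta\in(0,1)$, and put*
$$\zeta=2+2\sqrt{\log(4/\delta)},\qquad \Theta=\Big(\frac{(\sqrt m-\zeta)_+}{\sqrt k+\zeta}\Big)^2 .$$
*Train students on $k$ and on $m$ pseudo-labels, with any dependence between the two samples. With probability at least $1-\delta$, every $\tau>-1$ with*
$$\rho_m+|\tau|R(\beta^\star)<(1+\tau)\rho_k\tag{2}$$
*satisfies*
$$(\Theta-1)\,\mathsf M_m\le\tau\,(\mathsf G_m+\mathsf M_m)+\tau^2\mathcal R_T.\tag{3}$$

Here $\Theta-1\approx m/k-1$ is the relative change in the sample size, and $\tau$ is the relative change in the norm. Taking $k<m$ bounds the gain from below, and taking $k>m$ bounds it from above. Given upper bounds on $R(\beta^\star)$ and $\mathcal R_T$, these bounds can be evaluated without true labels.

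### 4.3 The Growth Law

Consider a sequence of problems indexed by $N\to\infty$, in which $p,\Sigma,R,\beta^\star$ and $b$ may all vary.

**Definition 4.2.** A nondecreasing function $\varrho$ on an open interval in $(0,\infty)$ is a *growth curve* if, for some scale $a_N>0$, we have $\rho_{\lfloor xN\rfloor}/a_N\to\varrho(x)$ at every continuity point $x$.

This is not a regularity assumption. If the medians of $\rho_{\lfloor xN\rfloor}/a_N$ are bounded for each $x$, a growth curve exists along a subsequence (Appendix A.2). It is differentiable almost everywhere because it is monotone.

**Theorem 4.3 (Growth law).** *Let $\varrho$ be a growth curve, and let $R(\beta^\star)/a_N\to\varrho_\star$. Suppose that $\varrho$ is differentiable at $x$ and $\varrho(x)>\varrho_\star$. Put*
$$m=\lfloor xN\rfloor,\qquad \kappa_\pm=\frac{x\varrho'(x)}{\varrho(x)\mp\varrho_\star}.$$
*Then*
$$\kappa_-(\mathsf G_m+\mathsf M_m)-o_P(\mathcal R_T)\le\mathsf M_m\le\kappa_+(\mathsf G_m+\mathsf M_m)+o_P(\mathcal R_T).$$
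*In particular, if $\varrho_\star=0$ and $\kappa=x\varrho'(x)/\varrho(x)>0$, then*
$$\boxed{\ \mathsf G_m=\Big(\frac1\kappa-1\Big)\mathsf M_m+o_P(\mathcal R_T).\ }$$

**Remark 4.4 (Reading the law).** Let $\varrho_\star=0$. If $\kappa=0$, the misfit is negligible and the student has copied the teacher. Whenever the misfit is of order $\mathcal R_T$, the student is better than the teacher for $\kappa<1$ and worse for $\kappa>1$. For $\kappa\le1$, inequality (1) also gives
$$\mathcal R_S\ge(2\kappa-1)^2\mathcal R_T-o_P(\mathcal R_T).$$
Improvement by an unbounded factor therefore requires square-root growth of the norm.

### 4.4 W2SG Phase Diagram When Both Stages Use the Same Rule

Now let $V=\mathbb R^p$. The teacher is the minimum-$R$ interpolator of $n$ labels $x_i^\top\beta^\star+\varepsilon_i$, where the noise is independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is fixed. Everything else may depend on $n\to\infty$. The geometry enters only through
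$$W(r)=\mathbb E\sup\{g^\top v:\ R(v)\le r,\ \|v\|\le1\},\qquad g\sim\mathcal N(0,\Sigma).$$
This function is concave and nondecreasing.

**Definition 4.5.** Let $k=k_n\to\infty$, and let $r_k$ solve $W(r_k)=\sqrt k$. The pair $(R,\Sigma)$ has *profile* $\omega$ at scale $k$ if $W(cr_k)/\sqrt k\to\omega(c)$ for every $c>0$. It is *graded* at that scale if
$$\omega(c)\to\infty\quad\text{and}\quad\omega(c)/c\to0\qquad\text{as }c\to\infty.$$

By concavity, a profile exists along a subsequence whenever $r_k$ exists. The first condition says that the supply of directions is not exhausted near scale $k$, and it forces $p/k\to\infty$. The second excludes a reservoir of weak directions that absorbs noise at no cost in risk.

**Theorem 4.6 (Every graded interpolator is beaten by its own student).** *Suppose that $(R,\Sigma)$ is graded at scale $n$ and $R(\beta^\star)=o(r_n)$. Then $\mathcal R_T$ converges to a positive constant. Moreover, there are $c>0$ and deterministic sample sizes $m\in[cn,n/c]$ such that*
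$$\mathcal R_S\le(1-c)\,\mathcal R_T\qquad\text{whp}.$$

The norm is not assumed to be smooth, strictly convex or separable. With far fewer pseudo-labels, the outcome depends on the geometry.

**Theorem 4.7 (Few pseudo-labels).** *Let $m\to\infty$, $m=o(n)$ and $\liminf p/n>1$. Suppose that the profile at scale $m$ is $\omega(c)=c^{1/(2\kappa)}$ with $\kappa\ge1/2$, and that $R(\beta^\star)=o(r_m)$. Suppose also that $\mathcal R_T$ exceeds a positive constant whp, which is automatic if $p=O(n)$. Then*
$$\mathcal R_S/\mathcal R_T\to2\kappa-1 .$$

**Corollary 4.8 (The $\ell_q$ phase diagram).** *Let $R=\|\cdot\|_q$ with $1\le q<\infty$, let $\Sigma=\operatorname{diag}(i^{-\alpha})$ with $\alpha>2-2/q$, and let $\|\beta^\star\|_q=O(1)$.*

*(i) If $p/n\to\phi\in(1,\infty]$ and $1\ll m\ll n$, then $\mathcal R_S/\mathcal R_T\to\alpha-2+2/q$. This limit is below one exactly when $\alpha<3-2/q$.*

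*(ii) If $p/n\to\infty$, then for every such $\alpha$, some $m$ of order $n$ improves on the teacher by a constant factor whp.*

*(iii) In the boundary case $q=1$, $\Sigma=I_p$, with $p/n\to\phi\in(1,\infty)$ and $\log p\ll m\ll n$, we have $\mathcal R_S/\mathcal R_T\to0$.*

For $q=2$, part (i) gives the gain $(2-\alpha)\mathcal R_T$. This agrees with the limit that Zeinalpour and Najafi derive by assuming that their deterministic equivalent extends to $m\ll p$. Part (iii) shows that the bottleneck does not need anisotropic inputs once the norm is not Euclidean.

## 5 Case II: Nonlinear Students

### 5.1 Model and Two-Stage Training

Let $\varphi$ map inputs into a separable Hilbert space $\mathcal H$, and identify $f\in\mathcal H$ with $x\mapsto\langle f,\varphi(x)\rangle_{\mathcal H}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E[\varphi(x)\otimes\varphi(x)]$. The target lies in $\mathcal H$. The teacher is any measurable function, such as a trained deep network. All of these objects may vary as $m\to\infty$. Call a quantity *negligible* if it is $O(m^{-j})$ for every $j$.

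**Assumption 5.1.** For some constants $c,C>0$:

1. $\|\varphi(x)\|_{\mathcal H}\le1$ and $\sum_{i>m}\lambda_i\ge c$.
2. For each $\epsilon>0$, the probability $\mathbb P(|F(\varphi(x))-\mathbb EF(\varphi(x))|>\epsilon)$ is negligible, uniformly over $1$-Lipschitz $F:\mathcal H\to\mathbb R$.
3. $\|f_T\|_\infty$, $\|f^\star\|_{\mathcal H}$ and $1/\mathcal R_T$ are at most $m^C$.

The student is the interpolator of minimum $\mathcal H$-norm. To keep expectations finite, we set it to zero if no interpolator has norm at most $m^{C+2}$. The proof shows that this has negligible probability. Let $\overline{\mathsf G}_m$, $\overline{\mathsf M}_m$ and $\bar\rho_m^{\,2}$ be the expectations of $\mathsf G_m$, $\mathsf M_m$ and $\|\hat f_m\|_{\mathcal H}^2$ over the student's inputs.

### 5.2 The Growth Law

**Theorem 5.2.** *Suppose that Assumption 5.1 holds and $\bar\rho_{m+1}>\|f^\star\|_{\mathcal H}$. Put*
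$$\kappa_\pm=\frac{(m+1)(\bar\rho_{m+1}^{\,2}-\bar\rho_m^{\,2})}{2\bar\rho_{m+1}(\bar\rho_{m+1}\mp\|f^\star\|_{\mathcal H})},$$
*and suppose that $\kappa_+$ stays bounded. Then, for some $\kappa_m$ between $\kappa_-$ and $\kappa_+$,*
$$\overline{\mathsf M}_m=\kappa_m(\overline{\mathsf G}_m+\overline{\mathsf M}_m)+o(\mathcal R_T).$$
*In particular, if $\|f^\star\|_{\mathcal H}=o(\bar\rho_{m+1})$ and $\kappa_+\to\kappa>0$, then*
$$\overline{\mathsf G}_m=\Big(\frac1\kappa-1\Big)\overline{\mathsf M}_m+o(\mathcal R_T).$$

No Gaussian equivalence of the features is assumed. The hypotheses on the feature map hold for the following networks.

**Proposition 5.3.** *Let the inputs lie on $S^{d-1}$, and let $m\le d^C$. Parts 1 and 2 of Assumption 5.1 hold in both cases below.*

*(a) Infinite width. The inputs have mean zero and satisfy $\mathbb P(|F-\mathbb EF|>z)\le2e^{-cdz^2}$ for all $1$-Lipschitz $F$. The kernel is a fixed series $\sum_ja_j(x^\top x')^j$ with $a_j\ge0$, $\sum_j a_j=1$ and infinitely many $a_j>0$. This includes the normalized ReLU neural tangent kernel of any fixed depth.*

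*(b) Finite width. The inputs and the weights $w_1,\dots,w_{N_S}$ are independent and uniform on $S^{d-1}$, and $\varphi(x)$ is a suitable multiple of $((w_i^\top x)_+)_{i\le N_S}$. The width satisfies $d\le N_S\le d^C$ and $m\le(1-c)N_S$. Here the conclusion holds whp over the weights.*

Part (b) is the ReLU counterpart of the sample-bottleneck regime of Zeinalpour and Najafi.

## 6 Conclusion

In both settings, and for targets of small norm, the growth exponent of the student's norm determines the ratio of gain to misfit. When teacher and student use the same minimum-norm rule in a graded geometry, some sample size always gives a constant-factor improvement.

The results have three limits. When the target's norm is comparable to the student's, the law gives two-sided bounds and not an identity. Theorem 4.6 needs $p/n\to\infty$ and gives no explicit constant. Finally, Case I needs Gaussian features and Case II needs a Hilbert norm, so ReLU networks with trained hidden layers are covered as teachers but not as students.

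## Appendix A: Two-Stage Interpolation with an Arbitrary Norm

Since $R$ is arbitrary, a linear change of variables lets us take $\Sigma=I$ in Sections A.1–A.5. Write $B_r=\{v:R(v)\le r\}$, and let $g$ be a standard Gaussian vector. For a set $H$ that does not contain $0$, put
$$\Lambda(H)=\sup_{h\in H}\frac{\langle g,h\rangle}{\|h\|},\qquad w(H)=\mathbb E\Lambda(H).$$

### A.1 Gaussian comparison

**Lemma A.1 (Gordon's theorem and its converse).** *Let $X$ be a standard Gaussian matrix with $m$ rows, and let $z>0$.*

*(a) If $H$ is a countable union of compact sets and $w(H)\le\sqrt m-1-z$, then $\ker X$ meets $H$ with probability at most $2e^{-z^2/4}$.*

*(b) If $H$ is compact and convex and $w(H)\ge\sqrt m+z$, then $\ker X$ misses $H$ with probability at most $2e^{-z^2/4}$.*

*Proof.* Let $H$ be compact, and let $\chi_m$ be an independent chi variable. Put
$$\Phi=\min_{h\in H}\|Xh\|,\qquad \Phi'=\min_{h\in H}(\chi_m\|h\|-\langle g,h\rangle)_+ .$$
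The convex Gaussian min-max theorem (Thrampoulidis et al., 2015) gives $\mathbb P(\Phi<c)\le2\mathbb P(\Phi'\le c)$. For convex $H$ it also gives $\mathbb P(\Phi>c)\le2\mathbb P(\Phi'\ge c)$.

Let $c\downarrow0$. The two probabilities in the lemma are then at most $2\mathbb P(\Lambda(H)\ge\chi_m)$ and $2\mathbb P(\Lambda(H)<\chi_m)$, respectively. The difference $\Lambda(H)-\chi_m$ is a $\sqrt2$-Lipschitz function of a standard Gaussian vector, and $\sqrt m-1\le\mathbb E\chi_m\le\sqrt m$. Gaussian concentration gives both bounds. Part (a) passes to increasing unions. ∎

Concentration also gives $\Lambda(H)=w(H)+O_P(1)$. In asymptotic arguments it therefore suffices to compare $\Lambda(H)$ with $(1\pm\epsilon)\sqrt m$.

### A.2 The growth law

**Proof of Theorem 4.1.** Put $e=b-\beta^\star$, $z=\zeta-2$ and $\theta=\sqrt\Theta$. By (1), inequality (3) says
$$\|h-\tau e\|\ge\theta\|h\|,\qquad\text{where } h=\hat\beta_m-b.\tag{4}$$
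We may assume $\theta>0$. Let $r_+$ be the infimum of those $r\in[0,R(b))$ with $w(B_r-b)\ge\sqrt k+z$, and let $r_+=R(b)$ if there are none. We always have $\rho_k\le R(b)$. So Lemma A.1(b) gives $\rho_k\le r_+$ with probability at least $1-\delta/2$.

If $r_+=0$, no $\tau$ satisfies (2) on this event. Otherwise let $\mathcal C$ consist of all positive multiples of vectors $\beta-b$ with $R(\beta)<r_+$. Then $w(\mathcal C)\le\sqrt k+z$. Since $\Lambda(\mathcal C)$ is bounded below by a standard normal variable, $\mathbb E\Lambda(\mathcal C)_+\le\sqrt k+z+1$.

Consider the deterministic set
$$H=\{u\ne0:\ u-\tau e\in\mathcal C\text{ and }\|u-\tau e\|\le\theta\|u\|\text{ for some }\tau\in\mathbb R\}.$$
It is a countable union of compact sets. For $u$ and $\tau$ as in its definition, $\|\tau e\|\le(1+\theta)\|u\|$. Splitting $u=(u-\tau e)+\tau e$ gives
$$w(H)\le\theta(\sqrt k+z+1)+(1+\theta)=\sqrt m-1-z .$$
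By Lemma A.1(a), the kernel of the $m$-sample design misses $H$ with probability at least $1-\delta/2$.

Suppose that both events hold and that $\tau$ satisfies (2). The vector $\beta_\tau=(\hat\beta_m+\tau\beta^\star)/(1+\tau)$ has $R(\beta_\tau)<\rho_k\le r_+$. Hence $h-\tau e=(1+\tau)(\beta_\tau-b)\in\mathcal C$. Since $h$ lies in the kernel, $h\notin H$, and (4) follows. ∎

**Proof of Theorem 4.3.** Fix $\eta>0$. Take a small $\epsilon>0$ such that $x'=x/(1+\epsilon)$ is a continuity point, and put $\tau=(\kappa_++\eta)\epsilon$. Then
$$(1+\tau)\varrho(x')-\varrho(x)-\tau\varrho_\star=\eta\epsilon(\varrho(x)-\varrho_\star)+o(\epsilon)>0 .$$
So (2) holds whp with $k=\lfloor x'N\rfloor$. Apply Theorem 4.1 with $\delta=1/N$, for which $\Theta\to1+\epsilon$. Dividing (3) by $\epsilon$ gives, whp,
$$(1-o(1))\mathsf M_m\le(\kappa_++\eta)(\mathsf G_m+\mathsf M_m)+(\kappa_++\eta)^2\epsilon\,\mathcal R_T .$$
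Together with (1), this shows that $\mathsf M_m$ and $\mathsf G_m$ are $O_P(\mathcal R_T)$. Letting $\epsilon$ and then $\eta$ tend to zero proves the upper bound on $\mathsf M_m$.

The lower bound is trivial if $\kappa_-=0$. Otherwise repeat the argument with $\epsilon<0$, $\eta<\kappa_-$ and $\tau=(\kappa_--\eta)\epsilon$. The limiting slack in (2) is now $\eta|\epsilon|(\varrho(x)+\varrho_\star)+o(\epsilon)$, and division by $\epsilon$ reverses the inequality. ∎

**Existence of growth curves.** By Helly's selection theorem, the normalized medians converge along a subsequence to a nondecreasing function $\varrho$. For $r<R(b)$, Lemma A.1 shows that $\mathbb P(\rho_m\le r)$ falls from nearly one to nearly zero as $\sqrt m$ crosses a bounded window around $w(B_r-b)$. For $r\ge R(b)$ this probability is one. Hence, for any $x'<x<x''$, the ratio $\rho_{\lfloor xN\rfloor}/a_N$ lies between $\varrho(x')-o_P(1)$ and $\varrho(x'')+o_P(1)$. This is convergence at continuity points.

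### A.3 Fitting labels that behave like noise

Suppose that the profile $\omega$ at scale $k$ is unbounded, and rescale $R$ so that $r_k=1$. Put $\xi=g/\sqrt k$ and
$$D(v)=\sqrt{1+\|v\|^2},\qquad \Omega(c,a)=a\,\omega(c/a),\qquad \psi(c)=\sup_{a\ge0}\frac{\Omega(c,a)}{\sqrt{1+a^2}} .$$
The function $\Omega$ is concave and nondecreasing in $a$, and we extend it continuously to $a=0$. For $a>0$, Gaussian concentration gives
$$\sup\{\langle\xi,v\rangle:v\in B_c,\ \|v\|\le a\}\to\Omega(c,a).$$
The upper bound holds uniformly:
$$\sup_{v\in B_c}\frac{\langle\xi,v\rangle-\Omega(c,\|v\|)}{D(v)}\le o_P(1).\tag{5}$$
For $\|v\|\le A$, this follows from monotonicity and a finite grid of values of $a$. For $\|v\|>A$, rescaling $v$ gives $\langle\xi,v\rangle\le\|v\|(\omega(c/A)+o_P(1))$, and $\omega(c/A)-\omega(0+)$ is small when $A$ is large.

Since $\omega$ is concave and unbounded, it is strictly increasing. In particular $\omega(0+)<\omega(1)=1$. Also $\omega/\sqrt2\le\psi\le\omega$. The function $\psi$ is continuous, because it is nondecreasing and $\psi(c)/c$ is nonincreasing. So $\psi(c_*)=1$ for some $c_*$.

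The ratio defining $\psi(c_*)$ tends to $\omega(0+)<1$ as $a\to\infty$, so it has a maximizer $a_*$. This implies $\psi(c)>1$ for $c>c_*$, so $c_*$ is unique. The maximizer is unique because $\Omega(c_*,a)-\sqrt{1+a^2}$ is strictly concave. For $\omega(c)=c^{1/(2\kappa)}$, direct maximization gives $a_*^2=2\kappa-1$. In the graded case $\Omega(c,0)=0$, so $a_*>0$.

**Lemma A.2.** *Suppose that $R(\beta^\star)\to0$, $\|e\|=1$, and $\sup\{\langle v,e\rangle:v\in B_1,\ \|v\|\le1\}\to0$. Let $\beta^\star+\hat v$ be a minimum-$R$ interpolator of $k$ labels generated by $\beta^\star+e$. Then $R(\hat v)\to c_*$ and $\|\hat v\|\to a_*$.*

*Proof.* Uniformly on $B_c$ we have $\|v-e\|=(1+o(1))D(v)$. Also $\langle\xi,e\rangle\to0$. Hence $\Lambda(B_c-e)/\sqrt k\to\psi(c)$, and Lemma A.1 gives $R(\hat v)\to c_*$.

Fix $\epsilon>0$ and take $c>c_*$ close to $c_*$. We have $\Omega(c,a)\le(c/c_*)\Omega(c_*,a)$. So by (5), the part of $B_c-e$ on which $|\|v\|-a_*|\ge\epsilon$ has $\Lambda\le(1-\epsilon')\sqrt k$ whp, for some $\epsilon'>0$. By Lemma A.1(a), it contains no kernel vector whp. ∎

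The lemma also covers Stage I. Scale the labels so that $\sigma=1$, and append the label noise to the input as an extra coordinate outside $V$. Take $e$ to be the unit vector in that coordinate. Then $\|v-e\|=D(v)$ exactly.

### A.4 Proof of Theorem 4.6

Take $\sigma=1$ and $k=n$ in Section A.3. Rescale $R$, and with it $\omega$, so that $c_*=1$. Put $D_*=\sqrt{1+a_*^2}$. By Lemma A.2, the teacher's error $e_T=b-\beta^\star$ satisfies $R(e_T)\to1$ and $\mathcal R_T\to a_*^2>0$.

Steps 1 and 2 describe how many pseudo-labels a student of given norm can interpolate. Steps 3 and 4 show that this number grows at least quadratically in the norm over some range below the teacher's norm. Step 5 applies Theorem 4.1.

**Step 1: a model for the teacher.** Let $e(\xi)$ be the Euclidean projection of $D_*\xi$ onto $B_1$. It maximizes the strongly concave function $D_*\langle\xi,v\rangle-D(v)^2/2$ on $B_1$.

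By (5), $\langle\xi,v\rangle\le(1+o_P(1))D(v)$ on $B_1$. On the other hand, some $v\in B_1$ has $D(v)\le D_*$ and $\langle\xi,v\rangle\to D_*$. Hence the maximum tends to $D_*^2/2$, and
$$D(e(\xi))\to D_*,\qquad\langle\xi,e(\xi)\rangle\to D_* .\tag{6}$$
The projection inequality and strong concavity give, uniformly in $v\in B_1$,
$$D_*\langle\xi,v-e(\xi)\rangle\le\langle e(\xi),v-e(\xi)\rangle,\tag{7}$$
$$2D_*\langle\xi,v\rangle\le D_*^2+D(v)^2-\|v-e(\xi)\|^2+o_P(1).\tag{8}$$

*Transfer.* If deterministic sets $\mathcal E_n$ contain $e(\xi)$ whp, then $\operatorname{dist}(e_T,\mathcal E_n)\to0$.

To see this, consider the vectors $v\in B_{1+\delta}$ with $|D(v)-D_*|\le\delta$ and $\operatorname{dist}(v,\mathcal E_n)\ge\epsilon$. Applying (8) to $v/(1+\delta)$ gives
$$\frac{\langle\xi,v\rangle}{D(v)}\le1-\frac{\epsilon^2}{2D_*^2}+O(\delta)+o_P(1).$$
For small $\delta$, Lemma A.1(a) shows that whp $e_T$ is not such a vector. It satisfies the first two conditions whp, so it violates the third.

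*Separation.* For each $r<1$ there is $d_r>0$ such that $\operatorname{dist}(e(\xi),B_r)\ge2d_r$ whp.

Indeed, suppose that $e(\xi)=v+u$ with $v\in B_r$ and $\|u\|\le2d$. Then $u\in B_2$, and (5) gives
$$\langle\xi,e(\xi)\rangle\le\psi(r)(D_*+2d)+\Omega(2,2d)+o_P(1).$$
We have $\psi(r)<1$, and gradedness gives $\Omega(2,2d)\to0$ as $d\to0$. For small $d$ this contradicts (6). By transfer, $\operatorname{dist}(e_T,B_r)\ge d_r$ whp.

**Step 2: the capacity of a norm ball.** Let $\xi'$ be an independent copy of $\xi$. For $r\in[1/2,1)$ define
$$Y_e(r)=\max_{v\in B_r}\frac{\langle\xi',v\rangle}{\|v-e\|},\qquad y_e(r)=\mathbb E_{\xi'}Y_e(r).$$
Restrict $e$ to the set where $\|e\|\le2D_*$ and $\operatorname{dist}(e,B_r)\ge d_r$. There we have $D(v)\le C_r\|v-e\|$ for $v\in B_r$. It follows that $y_e(r)$ is bounded and that $Y_e(r)-y_e(r)\to0$. Moreover $y_{e'}(r)\le y_e(r)(1+\|e-e'\|/d_r)$, so $y_e(r)$ is Lipschitz in $e$.

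Extend $y_e(r)$ to a Lipschitz function of $e\in\mathbb R^p$. The map $g\mapsto e(g/\sqrt n)$ is $D_*/\sqrt n$-Lipschitz. Gaussian concentration and transfer now give deterministic numbers $y_n(r)$ such that
$$Y_{e(\xi)}(r)-y_n(r)\to0,\qquad \frac{w(B_r-e_T)}{\sqrt n}-y_n(r)\to0 .\tag{9}$$
The width in the second limit is conditional on the teacher, and it equals $\sqrt n\,y_{e_T}(r)+O(1)$. For each $r$ the numbers $y_n(r)$ are bounded. Testing $v=r\,e(\xi')$ shows that they are eventually at least $1/5$.

**Claim.** *There are finitely many pairs $r_0<r_1$ in $[1/2,1)$ such that, for every large $n$, one of them satisfies $y_n(r_1)/r_1\ge y_n(r_0)/r_0$.*

Suppose not. A diagonal argument gives a subsequence along which $y_n(r)\to y(r)$ for every rational $r\in[1/2,1)$, with $y(r)/r$ nonincreasing. The function $y$ is nondecreasing and is at most $\bar y=2y(1/2)$. Steps 3 and 4 derive a contradiction.

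**Step 3: the maximizer stays away from the teacher.** Since $\omega$ is unbounded, there is an integer $L$ such that whp some $u\in B_L$ has $\|u\|\le1$ and $\langle\xi',u\rangle\ge2\bar y$.

Fix a rational $r\in[1/2,1)$, and write $e=e(\xi)$ and $Y=Y_e(r)$. Let $v=v(\xi,\xi')$ be a measurably chosen maximizer, and put $h=v-e$ and $t=\|h\|$. We show that whp
$$t\ge\frac1{4L},\qquad\langle\xi,h\rangle\le-c_1t,\qquad\text{where } c_1=\frac1{4LD_*}.\tag{10}$$
These constants do not depend on $r$.

For the first bound, take a rational $\lambda\in(0,1/(8L)]$ with $r+\lambda L<1$, and test the vector $v+\lambda u\in B_{r+\lambda L}$. This gives
$$y(r)\Big(1+\frac\lambda{t+\lambda}\Big)-o_P(1)\le y(r+\lambda L)\le y(r)(1+2\lambda L).$$
Hence $t+\lambda\ge1/(2L)-o_P(1)$, as required.

For the second bound, note that $v$ maximizes $v'\mapsto\langle\xi',v'\rangle-Y\|v'-e\|$ on $B_r$. Differentiate at $v$ toward $u'=u/(2L)\in B_r$, and use $\langle\xi',v\rangle=Yt$. The result is
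$$\frac{\bar y}L\le\langle\xi',u'\rangle\le Y\,\frac{\langle h,u'-e\rangle}t\le Y\Big(\frac1{2L}-\frac{\langle h,e\rangle}t\Big).$$
Since $Y\le\bar y+o_P(1)$, we get $\langle h,e\rangle\le-t/(4L)$ whp. Inequality (7) completes the proof of (10).

**Step 4: rotating the two stages into each other.** For a small $\vartheta>0$, put
$$\xi_\pm=\xi\cos\vartheta\pm\xi'\sin\vartheta,\qquad \xi'_\pm=\xi'\cos\vartheta\mp\xi\sin\vartheta,$$
$$e_\pm=e(\xi_\pm),\qquad \Delta=e_++e_--2e .$$
Each pair $(\xi_\pm,\xi'_\pm)$ has the law of $(\xi,\xi')$, and $\xi'=\xi'_\pm\cos\vartheta\pm\xi_\pm\sin\vartheta$. By independence, $\langle\xi'_\pm,e_\pm\rangle\to0$. Together with (6), this gives $\langle\xi',e_++e_-\rangle\to0$.

Let $v_-=v(\xi_-,\xi'_-)$, $h_-=v_--e_-$ and $t_-=\|h_-\|$. Applying (9) and (10) to the rotated pair gives
$$\langle\xi',h_-\rangle\ge t_-\big(y(r)\cos\vartheta+c_1\sin\vartheta-o_P(1)\big).$$
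Now test $\tilde v=(v_-+e_+)/2\in B_{(1+r)/2}$ in the unrotated problem. It satisfies
$$2(\tilde v-e)=h_-+\Delta,\qquad 2\langle\xi',\tilde v\rangle=\langle\xi',h_-\rangle+o_P(1).$$
Since $t_-\ge1/(4L)$ whp, we obtain
$$y\Big(\frac{1+r}2\Big)\ge\frac{y(r)\cos\vartheta+c_1\sin\vartheta}{1+4L\|\Delta\|}-o_P(1).\tag{11}$$

It remains to find an angle at which $\|\Delta\|$ is small compared with $\vartheta$. Let $\Psi(\vartheta)=\mathbb E\|e_+-e\|^2$. Projections are firmly nonexpansive, so
$$\Psi(\vartheta)\le D_*\,\mathbb E\langle\xi_+-\xi,\ e_+-e\rangle=2D_*(1-\cos\vartheta)\,\mathbb E\langle\xi,e\rangle\le C\vartheta^2 .$$
For the last inequality, let $Z=\sup_{v\in B_1}\langle\xi,v\rangle/D(v)$, which has bounded second moment. Inequality (7) at $v=0$ gives $D(e)\le1+D_*Z$. Hence $\langle\xi,e\rangle\le Z(1+D_*Z)$.

By the parallelogram law, $\mathbb E\|\Delta\|^2=4\Psi(\vartheta)-\Psi(2\vartheta)$. Put $s_j=4^j\Psi(2^{-j})\in[0,C]$. At $\vartheta=2^{-j}$ the identity reads
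$$\frac{\mathbb E\|\Delta\|^2}{\vartheta^2}=4(s_j-s_{j-1}).$$
These terms are nonnegative, and their sum is at most $4C$. So for any $\eta>0$, every block of more than $4C/\eta^2$ consecutive indices contains one with $\mathbb E\|\Delta\|^2\le\eta^2\vartheta^2$. Along a further subsequence, this holds for one fixed $\vartheta\le\eta$, which does not depend on $r$.

For this angle, $\|\Delta\|\le2\eta\vartheta$ with probability at least $3/4$. Insert this in (11), let $n\to\infty$, and then let $r\uparrow1$. With $y_1=\lim_{r\uparrow1}y(r)\le\bar y$, we find
$$y_1(1+8L\eta\vartheta)\ge y_1\cos\vartheta+c_1\sin\vartheta .$$
This is false when $\eta$ is small. The Claim follows.

**Step 5: choosing $m$.** Take a pair $r_0<r_1$ supplied by the Claim, and put $d=d_{(1+r_1)/2}$. Divide $[r_0,r_1]$ into $J$ geometric steps of ratio $1+\epsilon$. Choose $J$ so large that $3\epsilon a_*^2\le d^2/6$. Some step $r<r'$ satisfies $y_n(r')\ge(1+\epsilon)y_n(r)$. Only finitely many levels occur as $n$ varies. For a small fixed $\delta>0$, set
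$$k=\lceil(1+\delta)n\,y_n(r)^2\rceil,\qquad m=\lfloor(1-\delta)n\,y_n(r')^2\rfloor .$$
Both are of order $n$. By (9) and Lemma A.1, whp
$$\rho_k\ge r-o(1),\qquad \rho_m\le r'+o(1).$$
In particular $\hat\beta_m-\beta^\star\in B_{(1+r_1)/2}$ whp, so separation gives $\mathsf M_m\ge d^2$.

Apply Theorem 4.1 conditionally on the teacher, with failure probability $1/n$. For small $\delta$ and large $n$ we have $\Theta\ge1+2\epsilon$, and $\tau=3\epsilon/2$ satisfies (2) whp. Since $\mathcal R_T\le2a_*^2$ whp, inequality (3) gives
$$\mathsf G_m\ge\frac{\mathsf M_m}3-\frac32\epsilon\,\mathcal R_T\ge\frac{d^2}6\qquad\text{whp}.$$
Because $\mathcal R_T\to a_*^2$, this proves the theorem. ∎

### A.5 Proof of Theorem 4.7

Take $\sigma=1$ and $r_m=1$, and put $K=\{u\in B_1:\|u\|\le1\}$. Then $W(1)=\sqrt m=o(\sqrt n)$. We first show that the teacher's error looks like noise to the student:
$$\sup_{u\in K}\langle u,e_T\rangle=o_P(D(e_T)).\tag{12}$$

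Let $U(r)=\mathbb E\sup_{v\in B_r}\langle g,v\rangle/D(v)$. This function is continuous and nondecreasing, and it tends to $\mathbb E\|g\|$ as $r\to\infty$. It satisfies $U(1)\le W(1)$ and $U(cr)\le cU(r)$ for $c\ge1$. For small $\delta>0$ we can therefore choose $r$ with $U(r)=(1+\delta)\sqrt n$, and this $r$ tends to infinity. The noise coordinate changes widths by at most one. So Lemma A.1(b) gives $R(e_T)\le r+2R(\beta^\star)\le r+1$ whp.

Fix $\epsilon\in(0,1)$. Consider any $v\in B_{r+1}$ with $\langle u,v\rangle\ge\epsilon D(v)$ for some $u\in K$. There are two cases.

- If $D(v)\ge\delta r$, then $v/D(v)\in(2/\delta)K$.
- Otherwise $v'=v-\epsilon D(v)u$ lies in $B_{(1+2\delta)r}$ and satisfies $D(v')^2\le(1-\epsilon^2)D(v)^2$.

The expected supremum of $\langle g,v\rangle/D(v)$ over all such $v$ is therefore at most
$$\sqrt{1-\epsilon^2}\,(1+2\delta)(1+\delta)\sqrt n+(1+2/\delta)W(1).$$
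For small $\delta$ this is eventually below $(1-\epsilon^2/4)\sqrt n$. Lemma A.1(a) now gives (12).

Since $\|e_T\|$ is bounded below whp, (12) also holds with $\|e_T\|$ in place of $D(e_T)$. Condition on the teacher, divide the pseudo-labels by $\|e_T\|$, and apply Lemma A.2 at scale $m$. This gives $\mathcal R_S/\mathcal R_T\to a_*^2=2\kappa-1$.

Finally, $\mathbb E\sup_{\|v\|\le a}\langle g,v\rangle/D(v)\le a\sqrt p$. By Lemma A.1(a), $\|e_T\|\ge\frac12\sqrt{n/p}$ whp. So $\mathcal R_T$ is bounded below when $p=O(n)$. ∎

### A.6 Proof of Corollary 4.8

**Power-law spectra.** Put $\kappa=\alpha/2+1/q-1/2$, which exceeds $1/2$. We show that there is $A\in(0,\infty)$ with $W(j^\kappa)\sim A\sqrt j$ whenever $j\to\infty$ and $p/j\to\infty$.

Substitute $v_i=i^{\alpha/2}f_i/\sqrt j$ and use Lagrange duality. With independent standard normal variables $z_i$, this gives
$$\frac{W(j^\kappa)}{\sqrt j}=\mathbb E\inf_{s,t>0}\Big\{s+t+\frac1j\sum_{i\le p}J_{s,t}(z_i,i/j)\Big\},$$
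where
$$J_{s,t}(z,x)=\sup_{f\in\mathbb R}\big(zf-sf^2-tx^{\alpha q/2}|f|^q\big).$$

The function $J_{s,t}$ is nonnegative, is at most $z^2/(4s)$, and is nonincreasing in $s$, $t$ and $x$. For $q>1$ it is at most $C|z|^{q'}x^{-\alpha q'/2}$, where $q'$ is the conjugate exponent and $\alpha q'/2>1$. For $q=1$ it equals $(|z|-tx^{\alpha/2})_+^2/(4s)$. In both cases its first two moments are integrable in $x$. By Chebyshev's inequality, the normalized sum converges to
$$I(s,t)=\int_0^\infty\mathbb EJ_{s,t}(z,x)\,dx\in(0,\infty).$$

The infimum may be restricted to bounded $s+t$ whp. Rounding $s$ and $t$ up to a grid of mesh $\eta$ costs at most $2\eta$. So the infimum converges to $A=\inf(s+t+I(s,t))$, and $A\ge\min(1,I(1,1))>0$. Gaussian concentration gives the same limit for its mean.

The profile is therefore $c^{1/(2\kappa)}$ at every scale $k\to\infty$ with $p/k\to\infty$, and $r_k\to\infty$. This profile is graded, and $2\kappa-1=\alpha-2+2/q$. Part (ii) follows from Theorem 4.6. Part (i) follows from Theorem 4.7, where for $p/n\to\infty$ the lower bound on $\mathcal R_T$ comes from Theorem 4.6.

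**Isotropic basis pursuit.** Let $r\to\infty$ with $p/r^2\to\infty$, and put $\theta=\sqrt{2\log(p/r^2)}$. Placing $\pm1/r$ on the $\lfloor r^2\rfloor$ coordinates where $|g_i|$ is largest gives $W(r)\ge(1-o(1))r\theta$. Conversely, every admissible $v$ satisfies
$$g^\top v\le r\theta+\|(|g|-\theta)_+\|_2 .$$
Since $\mathbb E(|g_1|-\theta)_+^2\le e^{-\theta^2/2}$, this gives $W(r)\le r\theta+r$. Hence $W(r)\sim r\theta$.

When $\log p\ll m\ll p$, we have $r_m\to\infty$ and $p/r_m^2\to\infty$. The profile at scale $m$ is then $\omega(c)=c$. Theorem 4.7 with $\kappa=1/2$ gives part (iii). ∎

## Appendix B: Two-Stage Interpolation with Nonlinear Features

### B.1 Proof of Theorem 5.2

**Step 1: the distance to the sample concentrates.** Let $Q$ be the projection onto the orthogonal complement of $\varphi(x_1),\dots,\varphi(x_m)$. Put
$$s(x)=\|Q\varphi(x)\|_{\mathcal H}^2,\qquad S=\mathbb E_xs(x)=\operatorname{Tr}(Q\Sigma),\qquad\bar s=\mathbb ES .$$
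The range of $Q$ has codimension at most $m$, so $S\ge\sum_{i>m}\lambda_i\ge c$. The function $\sqrt{s(x)}$ is at most one and is $1$-Lipschitz in $\varphi(x)$. By part 2 of Assumption 5.1, $\mathbb P(|s(x)-S|>\epsilon)$ is negligible for each $\epsilon>0$.

To control $S$, we use a bound of Rudi et al. (2013). Let $\hat\Sigma$ be the empirical second moment of $k$ i.i.d. vectors in the unit ball of a separable Hilbert space, and let $\Sigma$ be their population second moment. With probability at least $1-\delta$,
$$\Sigma\preceq2\hat\Sigma+\frac{C_0\log(k/\delta)}{k}\,I,$$
where $C_0$ is an absolute constant.

Let $Q_{-i}$ be the projection defined with sample $i$ removed. It annihilates the empirical second moment of the remaining samples. So for each fixed $j$, the $L^j$ norm of $\|Q_{-i}\Sigma Q_{-i}\|_{\rm op}$ is $O(\log m/m)$. Since $Q_{-i}-Q$ is a projection of rank at most one,
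$$0\le\operatorname{Tr}(Q_{-i}\Sigma)-S\le\|Q_{-i}\Sigma Q_{-i}\|_{\rm op}.$$
Each increment of the Doob martingale of $S$ thus has $L^j$ norm $O(\log m/m)$. Burkholder's inequality gives $\|S-\bar s\|_{L^j}=O(\log m/\sqrt m)$. As $j$ is arbitrary, $\mathbb P(|s(x)/\bar s-1|>\epsilon)$ is negligible.

**Step 2: two identities.** Draw $m+1$ inputs. Let $u_i$ be the component of $\varphi(x_i)$ orthogonal to the other $m$ feature vectors, and let $s_i=\|u_i\|_{\mathcal H}^2$. Fix $\epsilon\le1/2$. Let $\mathcal A$ be the event that $|s_i/\bar s-1|\le\epsilon$ for all $i$. This event is invariant under permutations of the inputs, and its complement has negligible probability.

On $\mathcal A$ the Gram matrix is invertible, and its inverse has trace $\sum_i1/s_i=O(m)$. The interpolator of all $m+1$ labels therefore has norm $O(m^{C+1})$. So the cap on the norm is inactive for it and for every leave-one-out fit $\hat f_{-i}$.

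Put $t_i=(f_T-\hat f_{-i})(x_i)$ and $e=f_T-f^\star$. Then $\hat f_{m+1}=\hat f_{-i}+(t_i/s_i)u_i$. In particular, the coefficient of $\varphi(x_i)$ in $\hat f_{m+1}$ is $t_i/s_i$. On $\mathcal A$ we obtain
$$\|\hat f_{m+1}\|_{\mathcal H}^2-\|\hat f_{-i}\|_{\mathcal H}^2=\frac{t_i^2}{s_i},\qquad \langle\hat f_{m+1},\hat f_{m+1}-f^\star\rangle_{\mathcal H}=\sum_{i=1}^{m+1}\frac{t_i\,e(x_i)}{s_i}.$$

**Step 3: averaging.** Since $x_i$ is independent of $\hat f_{-i}$, identity (1) gives
$$\mathbb Et_i^2=\overline{\mathsf M}_m,\qquad 2\,\mathbb E[t_ie(x_i)]=\overline{\mathsf G}_m+\overline{\mathsf M}_m .$$
All fits and labels are polynomially bounded, so the complement of $\mathcal A$ contributes negligibly to these expectations and to the expected norms. Negligible quantities are $o(\mathcal R_T)$. Put $A=\mathbb E\langle\hat f_{m+1},\hat f_{m+1}-f^\star\rangle_{\mathcal H}$. Exchangeability and Cauchy–Schwarz give
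$$\bar s\,(\bar\rho_{m+1}^{\,2}-\bar\rho_m^{\,2})=(1+O(\epsilon))\overline{\mathsf M}_m+o(\mathcal R_T),$$
$$\frac{2\bar sA}{m+1}=\overline{\mathsf G}_m+\overline{\mathsf M}_m+O(\epsilon)\sqrt{\overline{\mathsf M}_m\mathcal R_T}+o(\mathcal R_T).$$

We have $|A-\bar\rho_{m+1}^{\,2}|\le\bar\rho_{m+1}\|f^\star\|_{\mathcal H}$. So $A>0$, and the ratio $\kappa_m$ of the two left sides lies between $\kappa_-$ and $\kappa_+$. This ratio is bounded, so (1) gives $\overline{\mathsf M}_m=O(\mathcal R_T)$. Hence
$$\overline{\mathsf M}_m=\kappa_m(\overline{\mathsf G}_m+\overline{\mathsf M}_m)+(O(\epsilon)+o(1))\,\mathcal R_T .$$
Since $\kappa_m$ does not depend on $\epsilon$, letting $\epsilon\to0$ proves the theorem. ∎

### B.2 Proof of Proposition 5.3

**(a)** The feature map has norm one, and its modulus of continuity does not depend on $d$. So for each $\epsilon>0$, every function $F\circ\varphi$ with $F$ being $1$-Lipschitz is uniformly within $\epsilon$ of an $L_\epsilon$-Lipschitz function of $x$. Its deviation probabilities are exponentially small in $d$, and hence negligible. This is part 2 of Assumption 5.1.

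For part 1, choose $j>C$ with $a_j>0$. The integral operator of the kernel $(x^\top x')^j$ has trace one. Its squared eigenvalues sum to $\mathbb E(x^\top x')^{2j}=O(d^{-j})$. Its $m$ largest eigenvalues therefore sum to $O(\sqrt{md^{-j}})=o(1)$. The full kernel dominates $a_j$ times this one, so $\sum_{i>m}\lambda_i\ge a_j(1-o(1))$.

ReLU neural tangent kernels are built from arc-cosine kernels by sums, products and compositions. These operations preserve nonnegative Taylor coefficients, infinitely many of which are positive.

**(b)** Whp the weight matrix has operator norm at most $C_1\sqrt{N_S/d}$, and $|w_i^\top w_l|\le d^{-1/3}$ for all $i\ne l$. Put
$$\varphi(x)=C_1^{-1}\sqrt{d/N_S}\,\big((w_i^\top x)_+\big)_{i\le N_S}.$$
This map is $1$-Lipschitz and has norm at most one. Concentration on the sphere gives part 2.

By homogeneity of the ReLU, $\Sigma_{il}=k_1(w_i^\top w_l)/(C_1^2N_S)$. Here $k_1(t)=\mathbb E[z_+z'_+]$ for standard normal variables $z,z'$ with correlation $t$. The Taylor coefficients $a_j$ of $k_1$ are nonnegative, and infinitely many are positive.

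Choose $j>3C$ with $a_j>0$. By Gershgorin's theorem, the matrix $[(w_i^\top w_l)^j]_{i,l}$ dominates $I/2$ for large $d$. The matrices for the other powers are positive semidefinite. So all $N_S$ eigenvalues of $\Sigma$ are at least $a_j/(2C_1^2N_S)$. Since $m\le(1-c)N_S$, part 1 follows. ∎
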